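\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\law}{\mathscr L}
\newcommand{\pb}{\mathscr P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\mathfrak d}
\newcommand{\veps}{\varepsilon}
\newcommand{\Rall}{\mathcal R_\mu}
\newcommand{\Rfb}{\mathcal R^{\mathrm{fb}}_\mu}
\newcommand{\Rwp}{\mathcal R^{\mathrm{wp}}_\mu}
\newcommand{\Rreg}{\mathcal R^{\mathrm{reg}}_\mu}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{Closedness and density of Markovian feedback controls\\ under degenerate noise}
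\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the path laws generated by relaxed Markovian feedback controls for which uniqueness in law holds. For McKean-Vlasov SDEs with Lipschitz coefficients and a diffusion coefficient $\sigma(x)$, we prove that Lipschitz feedbacks approximate every path-dependent control. This requires that the control act in two directions transversal to the noise fields and their first Lie brackets, and that $\sigma$ not vanish at the atoms of the initial law. For hypoelliptic linear systems, an explicit rank $\kappa$ decides the question completely: the set of these laws is compact if $\kappa=0$, dense if $\kappa\geq2$, and neither closed nor dense if $\kappa=1$. When $\kappa=1$, density is recovered by dropping uniqueness in law.
\end{abstract}

\section{Introduction}

Control problems for McKean-Vlasov SDEs can be posed over all non-anticipative controls, or over feedbacks that see only the present time and state. We compare the two classes at the level of path laws. Consider
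\begin{equation}\label{sde}
\mathrm dX_t=b(t,X_t,\law_{X_t},\alpha_t)\dd t+\sigma(X_t)\dd W_t,\qquad \law_{X_0}=\mu,\quad t\in[0,T],
\end{equation}
where $X_t\in\R^d$, $W$ is an $m$-dimensional Brownian motion, and $\alpha_t$ is a probability measure on a compact set $U\subset\R^k$.

Shao \cite{Sh} calls a control a Markovian feedback if $\alpha_t=F_t(X_t)$ and uniqueness in law holds. The proof of the existence theorem \cite[Theorem 3.3]{Sh}, stated for uniformly elliptic noise, asserts in its Step 2 that a weak limit of such controls is again one. The $\sigma$-field argument offered there for the feedback form of the limit does not refer to the noise. This suggests a question: \emph{for which systems is this class closed, and how large is its closure when it is not?}

For nondegenerate diffusions, compactness of Markov controls goes back to Borkar \cite{Bo}; see also Pradhan and Y\"uksel \cite{PY}. Mimicking theorems reproduce the one-time marginals of a controlled process by a feedback; see Gy\"ongy \cite{Gy}, Athreya, Borkar and Gadhiwala \cite{ABG}, and Lacker \cite{La} for McKean-Vlasov control. Brunick and Shreve \cite{BS} also match certain path functionals, by adding them to the state. Saldi and Y\"uksel \cite{SY} survey closedness questions in discrete time. As far as we know, approximation of the \emph{whole path law} by well-posed feedbacks of the original state has not been studied for degenerate diffusions.

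Our first result, Theorem \ref{thm-dense}, shows that the closure can be everything. Suppose that the coefficients are Lipschitz and that $\sigma\ne0$ at the atoms of $\mu$. Suppose also that the control acts in two directions transversal to the columns $\sigma_i$ of $\sigma$ and their brackets $[\sigma_i,\sigma_j]$, in the sense of (H2) below. Then the law of every control, however it depends on the past, is a limit of laws of Lipschitz relaxed feedbacks. Such feedbacks are therefore nearly optimal for every bounded continuous path-dependent cost. This can happen even under H\"ormander's condition on the $\sigma_i$.

Our second result, Theorem \ref{thm-lin}, classifies the systems $\mathrm dX_t=(AX_t+B\alpha_t)\dd t+\sigma\dd W_t$ with $(A,\sigma)$ controllable and $U$ affinely spanning $\R^k$. Put
\begin{equation}\label{kappa}
\kappa=\big(\rank[\sigma,B]-\rank\sigma\big)+\big(\rank[\sigma,B,A\sigma,AB]-\rank[\sigma,B,A\sigma]\big).
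\end{equation}
The class of \cite{Sh} is closed if and only if $\kappa=0$, and dense if and only if $\kappa\ge2$. Without the requirement of uniqueness in law, it is dense if and only if $\kappa\geq1$. So that requirement changes the closure exactly when $\kappa=1$. All three cases occur in the chain
\[
\mathrm dX^1_t=\mathrm dW_t,\qquad \mathrm dX^{i+1}_t=X^i_t\dd t\quad(1\le i<d),\qquad d\geq3,
\]
when a scalar control is added to the $j$-th equation: $\kappa=0$ for $j=1$, $\kappa=2$ for $1<j<d$, and $\kappa=1$ for $j=d$. We do not identify the closure when $\kappa=1$, and for nonlinear systems our condition is only sufficient.

The approximating feedbacks write the past into the fine position of the state. Hiding information in small digits is an old idea in discrete-time decentralized control, due to Bismut \cite{Bi} and Sandell and Athans \cite{SA}. Here the record must survive the noise in continuous time, and there may be no coordinate that the noise leaves alone. We keep the record in thin tubes, which are rebuilt at short intervals. Tubes carrying different records must not meet. We arrange this by general position, in the spirit of Shnirelman's approximation of generalized flows \cite{Shn}, and this needs two directions. When $\kappa=1$, uniqueness in law forbids trajectories to cross.

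Section 2 fixes the classes of controls and the hypotheses. Section 3 proves the density theorem. Section 4 classifies linear systems and shows that the condition on the brackets cannot be removed.

\section{Framework}

Let $\pb_1(\R^d)$ be the probability measures with finite first moment, with the Wasserstein distance $\mathbb W_1$, and let $\mu\in\pb_1(\R^d)$. Functions on $U$ are extended to $\pb(U)$ by integration; for instance, $Ba=\int Bu\,a(\mathrm du)$. The variation norm $\|\cdot\|_{\rm var}$ is normalized so that distinct Dirac masses are at distance $2$.

Let $\mathscr U$ be the compact metrizable space of measurable maps $\alpha:[0,T]\to\pb(U)$, with the weak topology of the measures $\alpha_t(\mathrm du)\dd t$. Put $\mathcal Y=C([0,T];\R^d)\times\mathscr U$. Unlike \cite{Sh}, we do not keep $W$ as a coordinate. Laws on $\mathcal Y$ carry the weak topology.

\begin{defn}
Let $\Rall$ be the set of laws of $(X,\alpha)$, where $X$ solves \eqref{sde} on some stochastic basis and $\alpha$ is progressively measurable. Such a law belongs to
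\begin{itemize}
\item $\Rfb$, if $\alpha_t=F(t,X_t)$ for a.e.\ $t$, a.s., for some Borel $F:[0,T]\times\R^d\to\pb(U)$;
\item $\Rwp$, if moreover the closed-loop equation of $F$ has uniqueness in law from $\mu$;
\item $\Rreg$, if $F$ can be chosen \emph{regular}, that is, Lipschitz in $x$ for $\|\cdot\|_{\rm var}$ uniformly in $t$, and independent of $x$ outside a ball.
\end{itemize}
\end{defn}

Thus $\Rwp$ is the class of \cite[Definition 2.1]{Sh}, with uniqueness understood for the closed-loop equation as in \cite[Lemma 3.2]{Sh}. Under (H1) below, $\Rreg\subset\Rwp\subset\Rfb\subset\Rall$. We use the following conditions.

\begin{itemize}
\item[(H1)] The drift $b(t,x,\nu,u)$ is continuous, and Lipschitz in $(t,x,\nu)\in[0,T]\times\R^d\times\pb_1(\R^d)$ uniformly in $u\in U$. The coefficient $\sigma:\R^d\to\R^{d\times m}$ is Lipschitz and $C^1$.
\item[(H2)] There are $q\ge2$ and $\omega\in C^3(\R^d;\R^{q\times d})$ with $\omega\sigma_i=0$ and $\omega[\sigma_i,\sigma_j]=0$ for all $i,j$, such that $\{\omega(x)b(t,x,\nu,u):u\in U\}$ affinely spans $\R^q$ for every $(t,x,\nu)$.
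\item[(H2$'$)] The drift is $Ax+Bu$ and $\sigma$ is constant. There is $\xi\in\R^d$, orthogonal to the columns of $\sigma$, $B$ and $A\sigma$, such that $\xi\cdot ABu$ is not constant on $U$.
\item[(H3)] $\sigma(x)\neq0$ at every atom $x$ of $\mu$.
\end{itemize}

\begin{rem}
Condition (H2) is compatible with H\"ormander's condition. On $\R^5$ take $\sigma_1=\partial_1+x_3\partial_4$, $\sigma_2=\partial_2+x_1\partial_3+x_3\partial_5$ and $U=[-1,1]^2$. Let $b$ be $u_1\partial_4+u_2\partial_5$ plus any Lipschitz uncontrolled drift. Then $[\sigma_1,\sigma_2]=\partial_3-x_1\partial_4$, and its brackets with $\sigma_1$ and $\sigma_2$ are $-2\partial_4$ and $-\partial_5$. Condition (H2) holds with the rows $\mathrm dx_4-x_3\mathrm dx_1-x_1^2\mathrm dx_2+x_1\mathrm dx_3$ and $\mathrm dx_5-x_3\mathrm dx_2$.
\end{rem}

A \emph{step control} is an adapted control that is constant on the intervals of a deterministic grid, takes finitely many values, and is deterministic on the first interval.

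\begin{lem}\label{lem-std}
Assume {\rm(H1)}. Equation \eqref{sde}, from any initial time and integrable initial value, has a unique solution for every progressively measurable control and every regular feedback. Moreover:
\begin{itemize}
\item[\rm(i)] For a fixed initial law and uniformly over controls, the laws of $X$ are tight, $\sup_t|X_t|$ is uniformly integrable, and $\E|X_t-X_s|\le C|t-s|^{1/2}$. The constant depends on the initial law only through a bound on its first moment.
\item[\rm(ii)] If the initial values converge in $L^1$ and $\alpha^n\to\alpha$ in $\mathrm dt\otimes\p$-measure, then $\E\sup_t|X^n_t-X_t|\to0$. The laws of step controls are dense in $\Rall$.
\item[\rm(iii)] Under {\rm(H3)} and a regular feedback, $\law_{X_t}$ has no atoms for $t>0$.
\end{itemize}
\end{lem}

\begin{proof}
Well-posedness, (i) and the first part of (ii) are the usual consequences of the Burkholder-Davis-Gundy and Gronwall inequalities, with higher moments estimated conditionally on the initial value. To approximate $\alpha$ by step controls, use on each grid interval its average over the preceding interval, rounded to a finite net of $\pb(U)$.

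For (iii), freeze the marginal laws in the drift. The resulting Lipschitz SDE has a flow of homeomorphisms \cite[Theorem 4.5.1]{Ku}, and the flow after time $s$ is independent of $X_s$. Hence, for any initial law, the mass of the largest atom is nonincreasing in time. This handles the atomless part of $\mu$. If $X_0=x$ and $\sigma(x)\ne0$, then $(X_t-x)/\sqrt t$ converges in law to an atomless Gaussian as $t\downarrow0$. The mass of the largest atom thus tends to $0$ as $t\downarrow0$, so it vanishes for all $t>0$.
\end{proof}

\section{Density of Feedback Controls}

\begin{thm}\label{thm-dense}
Assume {\rm(H1)}, {\rm(H3)}, and either {\rm(H2)} or {\rm(H2$'$)}. Then $\Rreg$ is dense in $\Rall$. In particular, every continuous functional of the law of $(X,\alpha)$ has the same infimum over regular feedbacks as over all controls.
\end{thm}

The main work is the next lemma, whose proof is postponed. It says that a feedback can carry a finite label through time while applying nearly the control that the label prescribes.

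\begin{lem}\label{lem-mem}
Assume {\rm(H1)}, and either {\rm(H2)} or {\rm(H2$'$)}. Let $0\le t'<t''\le T$, $\nu\in\pb_1(\R^d)$, $a_1,\dots,a_N\in\pb(U)$ and $\veps>0$, and let $\ell:\R^d\to\{1,\dots,N\}$ be Borel. There are a regular feedback $F$ on $[t',t'']$ and a Borel map $\ell':\R^d\to\{1,\dots,N\}$ such that the solution with $\law_{X_{t'}}=\nu$ satisfies, with probability at least $1-\veps$,
\[
\ell'(X_{t''})=\ell(X_{t'}),\qquad \|F(t,X_t)-a_{\ell(X_{t'})}\|_{\rm var}\le\veps\quad\text{for a.e. }t.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-dense}]
By Lemma \ref{lem-std}(ii), it suffices to approximate a step control. Let it equal $\alpha^{(i)}$ on $[t_i,t_{i+1})$, with values in a finite set $\mathsf A$. Its history at time $t_i$ is
\[
h_i=(X|_{[0,t_i]},\alpha^{(0)},\dots,\alpha^{(i-1)})\in S_i:=C([0,t_i];\R^d)\times\mathsf A^i .
\]
By induction on $i$, we construct regular feedbacks $F^n$ on $[0,t_i]$ with solutions $X^n$, Borel maps $a^n_j:\R^d\to\mathsf A$ for $j<i$, and Borel maps $D^n_i:\R^d\to S_i$ of finite range. Writing $h_i^n=(X^n|_{[0,t_i]},(a^n_j(X^n_{t_j}))_{j<i})$, we require that as $n\to\infty$:
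\begin{itemize}
\item[(a)] $h^n_i\to h_i$ in law;
\item[(b)] $\E\int_{t_j}^{t_{j+1}}\|F^n(t,X^n_t)-a^n_j(X^n_{t_j})\|_{\rm var}\dd t\to0$ for $j<i$;
\item[(c)] the distance between $D^n_i(X^n_{t_i})$ and $h^n_i$ tends to $0$ in probability.
\end{itemize}
At the final time, (a) and (b) prove the theorem. Fix Borel maps $\pi_n:\R^d\to\R^d$ of finite range that converge locally uniformly to the identity. For $i=0$, take $D_0^n=\pi_n$. Now suppose that (a)--(c) hold for $i$.

\textbf{Step 1.} We choose $a^n_i$ so that
\begin{equation}\label{joint}
(h^n_i,a^n_i(X^n_{t_i}))\to(h_i,\alpha^{(i)})\quad\text{in law}.
\end{equation}
For $i=0$, take the constant $\alpha^{(0)}$. For $i\ge1$, partition $S_i$ into finitely many continuity sets of the law of $h_i$, all of diameter at most $\veps$ except one of probability at most $\veps$. The law of $X^n_{t_i}$ is atomless by Lemma \ref{lem-std}(iii). For each cell $C$, we can therefore split $\{x:D^n_i(x)\in C\}$ in the proportions $\p(\alpha^{(i)}=a\mid h_i\in C)$, $a\in\mathsf A$, and put $a_i^n=a$ on the corresponding piece. Null cells are split arbitrarily. By (a) and (c), letting $\veps\to0$ slowly with $n$ gives \eqref{joint}.

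\textbf{Step 2.} Divide $[t_i,t_{i+1}]$ into $n$ equal intervals, and apply Lemma \ref{lem-mem} on them successively with error $n^{-2}$. On the first, the label is $(D^n_i(x),a^n_i(x))$. On each later one, it consists of the preceding label, as decoded from $x$, together with $\pi_n(x)$. The prescribed control is always the entry recording $a^n_i$.

All these applications succeed with probability at least $1-1/n$, which gives (b). On that event, $X^n_{t_{i+1}}$ determines the first label and the rounded positions at all later division points. Define $D^n_{i+1}$ by appending the recorded control and the polygon through these positions to the recorded history. Tightness of $(X^n)$ gives (c).

\textbf{Step 3.} By Skorokhod's theorem, realize \eqref{joint} as almost sure convergence, and add an independent Brownian motion on $[t_i,t_{i+1}]$. By uniform integrability, $X^n_{t_i}\to X_{t_i}$ in $L^1$. By (b), the closed-loop controls converge to $\alpha^{(i)}$ in measure. Lemma \ref{lem-std}(ii) now gives (a) for $i+1$.
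\end{proof}

To prove Lemma \ref{lem-mem}, we must combine many local strategies into one Lipschitz feedback. Plain interpolation may stall on the boundary between two strategies, so we shake that boundary with a small auxiliary noise. Auxiliary noise is a classical device for constructing nearly optimal Markov strategies; see \cite[Chapter 5]{Kr}. Write
\[
L^{\nu,a}=\partial_t+b(t,x,\nu,a)\cdot\nabla+\tfrac12\operatorname{tr}(\sigma\sigma^*\nabla^2).
\]

\begin{lem}\label{lem-patch}
Assume {\rm(H1)}, and fix an initial law at time $t_0$. Let $\mathcal K$ be the set of all marginal laws of controlled processes on $I=[t_0,t_0+\tau]$. For $1\le j\le n$, let $a_j:I\to\pb(U)$ be Borel, and let $\Phi_j\in C^{1,2}(I\times\R^d)$ be nonnegative with compact sublevel sets. Suppose that, for some $\vartheta>0$,
\begin{equation}\label{lyap}
\tau L^{\nu,a_j(t)}\Phi_j\le1,\qquad \tau|\sigma^*\nabla\Phi_j|^2\le\vartheta\qquad\text{on }\{\Phi_j\le8\},\quad \nu\in\mathcal K.
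\end{equation}
Put $\Phi=\min_j\Phi_j$. For every $\delta>0$, there is a regular feedback $F=\sum_jp_j(t,x)a_j(t)$, with probability weights $p_j$, such that:
\begin{itemize}
\item[\rm(i)] where $\Phi\le6$, the indices with $\Phi_j>\Phi+1$ have total weight at most $\delta$;
\item[\rm(ii)] $\p\big(\Phi(t_0,X_{t_0})\le2,\ \sup_{I}\Phi(t,X_t)\ge6\big)\le2e^{-1/(4\vartheta)}$.
\end{itemize}
\end{lem}

\begin{proof}
Compose each $\Phi_j$ with a smooth nondecreasing function that is the identity on $[0,8]$ and constant on $[9,\infty)$. This does not affect the assertions. There is now a constant $K$ bounding $|L^{\nu,a}\Phi_j|$ and $|\sigma^*\nabla\Phi_j|^2$ everywhere, for all $\nu\in\mathcal K$ and $a\in\pb(U)$. For a continuous path $w:I\to\R^n$, define $F^w$ by the weights
\[
p_j(t,x)=\frac{\exp(-\beta(\Phi_j(t,x)+\varsigma w_j(t)))}{\sum_i\exp(-\beta(\Phi_i(t,x)+\varsigma w_i(t)))}.
\]
This feedback is regular. Let $\widehat W$ be an independent $n$-dimensional Brownian motion starting from $0$ at $t_0$, and let $\Gamma=\{w:\max_j\sup_I|\varsigma w_j|<1/4\}$. Choose $\varsigma>0$ with $\p(\widehat W\in\Gamma)\ge1/2$ and $\varsigma^2\le\vartheta/(2\tau)$. Then choose $\beta$ so large that
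\[
\beta\varsigma^2\ge4K,\qquad \beta\ge4\log n,\qquad ne^{-\beta/2}\le\delta,\qquad Kne^{-\beta/2}\le\frac{\min(1,\vartheta/2)}{\tau}.
\]
For $w\in\Gamma$, an index with $\Phi_j>\Phi+1$ has weight at most $e^{-\beta/2}$. Thus (i) holds.

By Gronwall's inequality, the marginal laws $\nu^w_t\in\mathcal K$ of the solution for $F^w$ depend continuously and non-anticipatively on $w$. Substitute $w=\widehat W$ in both $F^w$ and $\nu^w$. We obtain an adapted process $X$ whose conditional law given $\widehat W=w$ is that of the solution for $F^w$. Put
\[
\Psi_t=-\beta^{-1}\log\sum_j\exp\big(-\beta(\Phi_j(t,X_t)+\varsigma\widehat W^j_t)\big).
\]
The soft minimum has gradient $(p_j)$ and Hessian $-\beta(p_i\delta_{ij}-p_ip_j)$, which is negative semidefinite. Also $L^{\nu,F}\Phi_j\le L^{\nu,a_j}\Phi_j+2K(1-p_j)$. By It\^o's formula, the drift of $\Psi$ is at most
\[
\sum_jp_jL^{\nu,a_j}\Phi_j+\Big(2K-\frac{\beta\varsigma^2}2\Big)\sum_jp_j(1-p_j)\le\sum_jp_jL^{\nu,a_j}\Phi_j .
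\]
Stop when $\Phi(t,X_t)\geq6$ or $\max_j|\varsigma\widehat W^j_t|=1/4$. Until then, $|\Psi-\Phi|\le1/2$. Moreover, by \eqref{lyap} and the choice of $\beta$, the drift of $\Psi$ is at most $2/\tau$, and its quadratic variation has density at most $2\vartheta/\tau$.

On the event in (ii) intersected with $\{\widehat W\in\Gamma\}$, the process $\Psi$ rises by at least $3$, so its martingale part reaches $1$. By the exponential martingale inequality, this has probability at most $e^{-1/(4\vartheta)}$. Hence some $w\in\Gamma$ satisfies (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-mem}]
Let $\veps<1$ and $\delta=\veps/4$. Choose a closed ball $\mathbb B$ in which $X$ stays with probability at least $1-\delta$, whatever the control. Choose disjoint compact sets $K_l\subset\mathbb B\cap\{\ell=l\}$ of total $\nu$-measure at least $1-2\delta$. Divide $[t',t'']$ into slots of a small length $\tau$, and put
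\[
\lambda=\log(1/\tau),\quad\rho=\lambda\sqrt\tau,\quad\theta_1=\tau^{1/20},\quad\theta_2=\tau^{1/4},\quad\theta_3=\tau^{1/3}.
\]
All constants below are independent of $\tau$ and of the slot, and all points lie in a fixed neighbourhood of $\mathbb B$. In the slot $[t_0,t_0+\tau]$ we write $t=t_0+s\tau$. We denote by $\nu_0$ the law at $t_0$ produced by the feedback already constructed.

\textbf{Step 1. Local coordinates.} Consider the Euclidean norms
\[
|z|_y=\min\big\{(|e|^2+|f|^2)^{1/2}:z=\rho\sigma(y)e+\rho^2f\big\},
\]
whose balls are of the type used in \cite{NSW}. Under (H2), put
\[
\|z\|_y=|z|_y,\qquad y(s)=y,\qquad H(y,x)=\tau^{-1}\omega\Big(\frac{x+y}2\Big)(x-y),\qquad J=0 .
\]
Under (H2$'$), put $q=2$, $y(s)=e^{s\tau A}y$, and
\[
\|z\|_y^2=|z|_y^2+\Big(\frac{\xi\cdot z}{\tau\rho^2}\Big)^2,\quad H(y,x)=\Big(\frac{\xi\cdot(x-y)}{\tau^2},\frac{\xi\cdot A(x-y)}{\tau}\Big),\quad J=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
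\]
The label will be stored in the value of $H$.

Let $\dist$ be the Riemannian distance of the norms $\|\cdot\|_y$. Since $\sigma$ is Lipschitz,
\[
|z|\le C\rho\|z\|_y,\qquad \|z\|_{y'}\le(1+C|y-y'|/\rho)\|z\|_y .
\]
Hence $\dist(x,y)$ and $\|x-y\|_y$ are comparable as long as either is bounded. Also, a $1$-separated set has at most $C_R$ points in a $\dist$-ball of radius $R$. Under (H2$'$), the relation $\xi^*A\sigma=0$ gives $\|\tau Az\|\le C\|z\|$. In both cases, therefore, $\dist(y(s),y'(s))$ is comparable to $\dist(y,y')$. Fix a maximal $1$-separated set $\mathcal N\subset\mathbb B$.

For points at bounded $\dist$-distance from one another, we claim that
\begin{equation}\label{cocycle}
\begin{gathered}
H(x,y)=-H(y,x),\qquad |H(x,y)|\le C\lambda^2,\\
H(x,y)+H(y,z)=H(x,z)+O(\lambda^3\sqrt\tau).
\end{gathered}
\end{equation}
Next, let $h(t,x)=H(y(s),x)$ and $v(t,x)=\|x-y(s)\|_y^2$. Where $v$ is bounded and $\mathbb W_1(\nu',\nu_0)\le C\sqrt\tau$, we claim that
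\begin{align}
\tau L^{\nu',a}h&=Jh+G(a)+O(\lambda^3\sqrt\tau),&\sqrt\tau\,|\nabla h\,\sigma|&=O(\lambda^3\sqrt\tau),\label{dynH}\\
\tau L^{\nu',a}v&\le C_*v+O(\lambda^{-2}),&\tau|\sigma^*\nabla v|^2&=O(\lambda^{-2}).\label{dynv}
\end{align}
Here $C_*$ does not depend on the bound on $v$, and
\[
G(a)=\omega(y)b(t_0,y,\nu_0,a)+\tfrac12\sum_i(\partial_{\sigma_i}\omega)\sigma_i(y)\ \text{ under (H2)},\qquad G(a)=(0,\xi\cdot ABa)\ \text{ under (H2$'$)}.
\]

Under (H2$'$), these claims follow by direct differentiation and the orthogonality properties of $\xi$. Under (H2), put $\Omega(e,f)=(\partial_e\omega)f-(\partial_f\omega)e$. Differentiating $\omega\sigma_j=0$ gives $\Omega(\sigma_i,\sigma_j)=-\omega[\sigma_i,\sigma_j]=0$. Vectors $e,f$ of bounded $\|\cdot\|_y$-norm have the form $\rho\sigma(y)O(1)+O(\rho^2)$, and we may replace $y$ here by any point at bounded distance. Thus $\omega(y)e=O(\rho^2)$, and Taylor expansion gives, with $x=y+e$,
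\begin{align*}
\tau\big(H(y,y+e)+H(y+e,y+f)-H(y,y+f)\big)&=\tfrac12\Omega_y(e,f)+O(\rho^3)=O(\rho^3),\\
\tau\nabla_xH(y,x)\sigma_i(x)&=\tfrac12\Omega_x(\sigma_i(x),e)+O(\rho^2)=O(\rho^2).
\end{align*}
The quantity $\tau L^{\nu',a}h$ equals $G(a)$ at $(t,x,\nu')=(t_0,y,\nu_0)$, and it varies by $O(\rho)$. Finally, \eqref{dynv} follows from $\|b\|_y\le C\rho^{-2}$ and $\|\sigma_i(x)\|_y\le C\rho^{-1}$. This proves the claims.

\textbf{Step 2. Tubes.} At the beginning of each slot we shall have compact sets $K_1,\dots,K_N\subset\mathbb B$ with the following properties. The constant $R_1$ is fixed below, and $\mathsf B(y)$ is the closed unit $\dist$-ball about $y$.
\begin{itemize}
\item[(I1)] If $x\in K_l$, $x'\in K_{l'}$, $l\ne l'$ and $\dist(x,x')\le R_1$, then $|H(x,x')|\ge\theta_1$.
\item[(I2)] For $y\in\mathcal N$, the set $H(y,K_l\cap\mathsf B(y))$ is covered by $C\lambda^{2q}$ balls of radius $\theta_3/2$.
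\end{itemize}
In the first slot, the $K_l$ are at a fixed positive Euclidean distance from one another. Then (I1) is vacuous and (I2) will not be needed; any finite cover will do.

Call $(y,l)$ a \emph{group} if $y\in\mathcal N$ and $K_l\cap\mathsf B(y)\neq\emptyset$. For each group choose points $x_j\in K_l\cap\mathsf B(y)$, at most one for each ball of the cover, so that every $x\in K_l\cap\mathsf B(y)$ has $|H(y,x)-H(y,x_j)|\le\theta_3$ for some $j$.

Let $E=\R^q$ under (H2) and $E=\{0\}\times\R$ under (H2$'$). The bounded convex set $G(\pb(U))$ contains a ball of $E$ whose radius is bounded below. Under (H2) this follows from continuity, since the possible $(t_0,y,\nu_0)$ form a relatively compact set. Now use controls $(1-\delta)a_l+\delta a'$. We find $r_0>0$ and, for each group, a vector $g$ with $|g|\le C$, such that
\begin{equation}\label{steer}
\{g+w:w\in E,\ |w|\le r_0\}\subset\{G(a):\|a-a_l\|_{\rm var}\le2\delta\}.
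\end{equation}
Under (H2), let $M(s)=sI$. Under (H2$'$), let $M(s)o=(\phi(s),\phi'(s))$, where
\[
\phi(s)=o_1(3s^2-2s^3)+o_2(s^3-s^2);
\]
here $\det M(s)=s^4$. In both cases $M(0)=0$, $M(1)=I$, $\det M(s)\ge s^{2q}$, and $M'-JM$ has range in $E$. Fix $r>0$ such that $|(M'-JM)(s)o|\le r_0$ whenever $|o|_\infty\le2r$.

Let $\gamma_j^0$ solve $\gamma'=J\gamma+g$ with $\gamma(0)=H(y,x_j)$, and let $z_j$ be a point of $r\mathbb Z^q$ nearest to $\gamma_j^0(1)$. Given an offset $o_{y,l}\in[0,r]^q$, common to the whole group, put
\[
\gamma_j(s)=\gamma^0_j(s)+M(s)\big(z_j-\gamma_j^0(1)+o_{y,l}\big).
\]
By \eqref{steer}, $\gamma_j'=J\gamma_j+G(\tilde a_j(s))$ for a Borel control $\tilde a_j$ with $\|\tilde a_j-a_l\|_{\rm var}\le2\delta$. Also $|\gamma_j|+|\gamma_j'|\le C\lambda^2$. Consequently each group has at most $C\lambda^{2q}$ distinct endpoints $\gamma_j(1)=z_j+o_{y,l}$, however many curves it contains. Define
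\[
\Phi_j(t,x)=e^{-C_0(1+s)}\Big(\|x-y(s)\|_y^2+\theta_3^{-2}|H(y(s),x)-\gamma_j(s)|^2\Big).
\]
Fix $C_0\ge C_*+1$ so large that each $x\in K_l$ has $\Phi_j(t_0,x)\le2$ for some $j$ of label $l$. By \eqref{dynH}, \eqref{dynv} and Lemma \ref{lem-std}(i), condition \eqref{lyap} holds for the controls $\tilde a_j$, with $\vartheta=C\lambda^{-2}$ and $\tau$ small.

On the \emph{tube} $\mathcal T_j=\{\Phi_j\le8\}$ we have, for a constant $R_0$,
\[
\dist(x,y(s))\le R_0,\qquad|H(y(s),x)-\gamma_j(s)|\le R_0\theta_3 .
\]
Fix $R_1$ so that $\dist(y(s),y'(s))\le2R_0$ implies $\dist(y,y')\le R_1-2$. Then fix $R_2\ge R_1$ so that $\dist(y(1),y'(1))\le R_1+2R_0$ implies $\dist(y,y')\le R_2$.

\textbf{Step 3. Separating the labels.} Let $j,j'$ belong to groups $(y,l),(y',l')$ with $l\ne l'$ and $\dist(y,y')\le R_2$. Put
\[
\Delta(s)=\gamma_j(s)-\gamma_{j'}(s)-H(y(s),y'(s)).
\]
This function is $C\lambda^2$-Lipschitz, and it changes sign when $j$ and $j'$ are exchanged. By \eqref{cocycle},
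\begin{equation}\label{delta}
H(x',x)=\Delta(s)+O(\theta_3)\qquad\text{if }(t,x)\in\mathcal T_j,\ (t,x')\in\mathcal T_{j'} .
\end{equation}
We choose the offsets so that every such pair satisfies
\begin{equation}\label{sep}
|\Delta(1)|\ge2\theta_1,\qquad\text{and}\qquad\min_{0\le s\le1}|\Delta(s)|\ge\theta_2\ \text{ if }\dist(y,y')\le R_1-2 .
\end{equation}
In the first slot there are no such pairs. In a later slot, choose the offsets one group at a time. By (I2), the current group forms at most $C\lambda^{4q}$ pairs with earlier groups. For each pair, $\Delta(s)$ is $M(s)o$ plus a term independent of the current offset $o$. The first requirement therefore excludes a set of offsets of volume at most $C\theta_1^q$.

For the second requirement, apply (I1) and \eqref{delta} to $x_j,x_{j'}$ to get $|\Delta(0)|\ge\theta_1/2$. The requirement is thus automatic for $s\le c\theta_1\lambda^{-2}$. For the remaining $s$, it suffices to have $|\Delta|\ge2\theta_2$ on a grid of $C\lambda^2/\theta_2$ times. Each grid time excludes a volume of at most $C\theta_2^q/\det M(s)\le C\theta_2^q(\lambda^2/\theta_1)^{2q}$. The total excluded volume is at most
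\[
C\lambda^{C}\big(\theta_1^q+\theta_2^{q-1}\theta_1^{-2q}\big)=C\lambda^C\big(\tau^{q/20}+\tau^{(3q-5)/20}\big).
\]
Since $q\ge2$, this is less than $r^q$ for small $\tau$. So an admissible offset exists.

Tubes with different labels are now disjoint. Indeed, a common point would give $\dist(y,y')\le R_1-2$, and \eqref{delta} with $x=x'$ would contradict \eqref{sep}.

Let $K_l^+$ be the set of $x\in\mathbb B$ such that $(t_0+\tau,x)$ lies in a tube of label $l$. These compact sets satisfy (I1), by \eqref{delta}, \eqref{sep} and the choice of $R_2$. To check (I2), fix $y^*\in\mathcal N$. At the end of the slot, $\mathsf B(y^*)$ meets tubes from a bounded number of groups. On such a tube, \eqref{cocycle} gives
\[
H(y^*,x)=H(y^*,y(1))+\gamma_j(1)+O(\theta_3).
\]
The bound on the number of endpoints yields (I2), with a constant that does not depend on earlier slots. We use the $K_l^+$ in the next slot.

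\textbf{Step 4. Conclusion.} In each slot, use the feedback given by Lemma \ref{lem-patch}. Suppose that $X_{t_0}\in K_l$ and that the exceptional event of that lemma does not occur. Then the graph of $X$ starts in a tube of label $l$ and remains in $\{\Phi<6\}$. The unions of tubes with different labels are disjoint closed sets, so by continuity the graph stays in the tubes of label $l$.

Along the graph, every index of another label has $\Phi_j>8>\Phi+1$. Hence $\|F(t,X_t)-a_l\|_{\rm var}\le4\delta=\veps$. Also $X_{t_0+\tau}\in K_l^+$, unless $X$ has left $\mathbb B$.

The total probability of failure is at most $3\delta+C\tau^{-1}e^{-c\lambda^2}$, which is below $\veps$ for small $\tau$. The final sets $K_l^+$ are disjoint, and we put $\ell'=l$ on $K_l^+$.
\end{proof}

\begin{rem}
If $U$ is convex and $b$ is affine in $u$, replacing $F$ by its barycentre does not change $X$. Under the hypotheses of Theorem \ref{thm-dense}, the laws of $X$ under ordinary $U$-valued Lipschitz feedbacks are then dense among the laws of all controlled state processes.
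\end{rem}

\section{Classification of linear systems and the role of the brackets}

\subsection{Linear systems}

In this subsection $b=Ax+Bu$, $\sigma$ is constant, $U$ affinely spans $\R^k$ with $k\geq1$, and
\begin{equation}\label{kalman}
\rank[\sigma,A\sigma,\dots,A^{d-1}\sigma]=d .
\end{equation}
Under a constant control, the transition laws then have positive Gaussian densities. We may assume that $\sigma$ is injective, since our sets of laws depend only on $\sigma\sigma^*$. The set $\Rall$ is compact. Indeed, $X$ is a continuous function of $(X_0,W,\alpha)$, and the property that $W$ is a Brownian motion in the joint filtration passes to weak limits.

\begin{thm}\label{thm-lin}
Under these assumptions, let $\mu\in\pb_1(\R^d)$ and define $\kappa$ by \eqref{kappa}.
\begin{itemize}
\item[\rm(i)] If $\kappa=0$, then $\Rwp=\Rfb$ is a compact proper subset of $\Rall$.
\item[\rm(ii)] If $\kappa=1$, then $\Rfb$ is dense in $\Rall$, but $\Rwp$ is neither closed nor dense. There is a bounded continuous $\Psi:\mathcal Y\to[0,\infty)$ with
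\[
\inf_{P\in\Rwp}\E_P\Psi>0=\inf_{P\in\Rfb}\E_P\Psi .
\]
\item[\rm(iii)] If $\kappa\ge2$, then $\Rreg$ is dense in $\Rall$, and neither $\Rwp$ nor $\Rfb$ is closed.
\end{itemize}
\end{thm}

If the first bracket in \eqref{kappa} vanishes, so does the second. Thus $\kappa=1$ means that the first is $1$ and the second is $0$. We first describe the structure of this case.

Choose $v_0\in\im B\setminus\im\sigma$, and write $Av_0=cv_0+\sigma e_1+A\sigma e_2$. Then $v=v_0-\sigma e_2$ satisfies $Av=cv+\sigma e_0$ for some $e_0$. Choose $\eta\perp\im\sigma$ with $\eta\cdot v=1$. We have $Bu=(\eta\cdot Bu)v+\sigma\Gamma u$ for some matrix $\Gamma$. Put $\Pi=I-v\eta^*$, $Y=\eta\cdot X$ and $Z=\Pi X\in\eta^\perp$. The equation becomes
\begin{equation}\label{YZ}
\dot Y_t=cY_t+\eta\cdot AZ_t+\eta\cdot B\alpha_t,\qquad \mathrm dZ_t=\Pi AZ_t\dd t+\sigma\dd\widetilde W_t,
\end{equation}
where $\mathrm d\widetilde W_t=\mathrm dW_t+(e_0Y_t+\Gamma\alpha_t)\dd t$.

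For $P\in\Rall$, let $Q\sim P$ be the Girsanov transform under which $\widetilde W$ is a Brownian motion. It exists by Bene\v s' criterion \cite[Corollary 3.5.16]{KS}, applied conditionally on $X_0$. The transform is invertible, so it preserves uniqueness in law for closed-loop equations. Conditionally on $X_0$ in a bounded set, both relative entropies between $P$ and $Q$ are bounded uniformly in $P$. Therefore, for any laws $P_n\in\Rall$ and events $E_n$,
\begin{equation}\label{contig}
P_n(E_n)\to0\quad\Longleftrightarrow\quad Q_n(E_n)\to0 .
\end{equation}
Under $Q$, the process $Z$ is an Ornstein-Uhlenbeck process with Gaussian transition densities on $\eta^\perp$. Indeed, $(A-\sigma e_0\eta^*,\sigma)$ is controllable by \eqref{kalman}, and $(\Pi A,\sigma)$ is its quotient by the invariant line $\R v$.

The next lemma uses the classical observation that the maximum of two solutions of a scalar equation is again a solution.

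\begin{lem}\label{lem-cross}
Let $\kappa=1$, $s=T/2$, $\bar z\in\eta^\perp$ and $r>0$. For every small $h>0$, there is an open ball $V\subset\eta^\perp$ about $\bar z$ with the following property. Let $P\in\Rwp$, and let $E_\pm\subset\{Z_{s-h}\in V\}$ be events determined by $X_{s-h}$ with $Q(E_\pm)\ge p$. Then there are a coupling $(X,X')$ of $Q$ with itself and an event of probability at least $p^2/2$ on which:
\begin{itemize}
\item[\rm(a)] $X\in E_+$, $X'\in E_-$, and $|Z_t-\bar z|,|Z_t'-\bar z|<r$ for $|t-s|\le h$;
\item[\rm(b)] $Z=Z'$ on $[s,T]$;
\item[\rm(c)] $Y_s\ge Y_s'$ implies $Y\ge Y'$ on $[s,T]$, and likewise with $Y$ and $Y'$ exchanged.
\end{itemize}
\end{lem}

\begin{proof}
Take $h$, and then $V$, so small that two things hold for the Ornstein-Uhlenbeck process started in $V$ at time $s-h$. It stays at distance less than $r$ from $\bar z$ until $s+h$ with probability at least $7/8$. Its laws at time $s$ from any two such starting points can be coupled to agree with probability at least $3/4$.

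Sample the two pasts up to $s-h$ independently. Given them, couple $Z_s$ and $Z'_s$ maximally, and complete each path up to time $s$ using its conditional law. After $s$, use the Yamada-Watanabe construction \cite[Section 5.3.D]{KS}: draw one independent Brownian motion, and sample the two futures conditionally independently given this motion and their respective pasts. Then (a) and (b) hold with probability at least $p^2(3/4-2/8)$.

On $\{Z_s=Z_s',\,Y_s\ge Y_s'\}$, replace $Y$ by $\max(Y,Y')$ after time $s$, and leave $X$ unchanged otherwise. On this event, $Y$ and $Y'$ solve the same scalar equation $\dot y=f(t,Z_t,y)$, so their maximum solves it too. The modified process is thus a weak solution of the closed-loop version of \eqref{YZ} with initial law $\mu$. The filtration is that of $X$ before $s$ and the joint one from $s$ on. By uniqueness, the modified $Y_t$ has the law of $Y_t$. Since it is at least $Y_t$, the two agree a.s. This and the symmetric argument prove (c).
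\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lin}]
Always $\Rfb\ne\Rall$. To see this, choose one of two constant controls by an independent fair coin. For $t>0$, the two conditional laws of $X_t$ are equivalent, so $\alpha_t$ is not a function of $X_t$.

\textbf{Step 1. The case $\kappa\ge2$.} If the first bracket in \eqref{kappa} is at least $2$, then (H2) holds with a constant $\omega$. Otherwise the second bracket is positive, which gives (H2$'$). As $\sigma\ne0$, Theorem \ref{thm-dense} proves (iii).

\textbf{Step 2. The case $\kappa=0$.} This is a version of Borkar's compactness theorem \cite{Bo}. Since $\im B\subset\im\sigma$, Girsanov's theorem gives weak existence and uniqueness for every Borel feedback. The laws of $X$ have densities bounded in $L^2(P^0)$, where $P^0$ is the law of the uncontrolled process.

Let laws $P_n$ with feedbacks $F_n$ converge to $P$. Along a subsequence, $F_n$ converges to some $F$ as Young measures on $[0,T]\times\R^d$. For $\varphi\in C_c([0,T]\times\R^d\times U)$, the functions
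\[
f_n(t,x)=\varphi(t,x,F_n(t,x))-\varphi(t,x,F(t,x))
\]
tend to $0$ weakly-$*$ in $L^\infty$. So does $f_n\otimes f_n$, because sums of tensor products are dense in $L^1$. Under $P^0$, the pair $(X_s,X_t)$ has a density for $0<s<t$. Hence $\int_0^Tf_n(t,X_t)\dd t\to0$ in $L^2(P^0)$, and therefore
\[
\E_{P_n}\Big|\int_0^T\big(\varphi(t,X_t,\alpha_t)-\varphi(t,X_t,F(t,X_t))\big)\dd t\Big|\to0 .
\]
Approximate the functional $\int_0^T\varphi(t,X_t,F(t,X_t))\dd t$ in $L^2(P^0)$ by bounded continuous ones. The uniform $L^2$ bound on the densities shows that the expectation above vanishes under $P$. Using a countable dense family of $\varphi$, we get $\alpha_t=F(t,X_t)$ a.e. This proves (i).

From now on $\kappa=1$. Fix $u_\pm\in U$ with $\Lambda:=\eta\cdot B(u_+-u_-)>0$.

\textbf{Step 3. $\Rwp$ is not dense.} Let $s=T/2$, $\bar z=0$ and $r=1$. Choose $\veps\in(0,1)$ with
\[
5\veps e^{c(T-s)}<\Lambda\int_s^Te^{c(T-t)}\dd t .
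\]
Take $h\ll\veps$ and $V$ as in Lemma \ref{lem-cross}, and put $E_\pm=\{Z_{s-h}\in V,\ \veps<\pm Y_{s-h}<2\veps\}$. Let $\psi:\R\to\pb(U)$ be continuous, equal to $\delta_{u_-}$ on $[\veps,\infty)$ and to $\delta_{u_+}$ on $(-\infty,-\veps]$. Let $\alpha^*(X)$ equal $\delta_{u_+}$ before $s-h$ and $\psi(Y_{s-h})$ afterwards. Denote by $P^*$ the law produced by this control.

Suppose that $P_n\in\Rwp$ converge to $P^*$. The sets $E_\pm$ are continuity sets of positive $P^*$-probability. By \eqref{contig}, $Q_n(E_\pm)\ge p>0$ for large $n$. Moreover,
\[
\mathbf 1_{E_\pm}\int_s^Te^{c(T-t)}\,\eta\cdot(B\alpha_t-Bu_\mp)\dd t\to0
\]
in $P_n$-probability, and hence in $Q_n$-probability.

Consider the event of Lemma \ref{lem-cross}. On it, $|\dot Y|+|\dot Y'|\le C$ during $[s-h,s]$, with $C$ independent of $h$ and $n$. So $0<Y_s-Y'_s<5\veps$ if $Ch<\veps$. By (b) and \eqref{YZ},
\[
Y_T-Y_T'=e^{c(T-s)}(Y_s-Y_s')+\int_s^Te^{c(T-t)}\,\eta\cdot(B\alpha_t-B\alpha_t')\dd t .
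\]
By the choice of $\veps$, this is negative on a part of the event of probability at least $p^2/2-o(1)$. That contradicts (c). Thus $P^*$ is not in the closure of $\Rwp$.

Let $\Psi(X,\alpha)$ be the distance in $\mathscr U$ between $\alpha$ and $\alpha^*(X)$. The only $P\in\Rall$ with $\E_P\Psi=0$ is $P^*$. By compactness of $\Rall$, the infimum of $\E_P\Psi$ over $\Rwp$ is positive.

\textbf{Step 4. $\Rwp$ is not closed.} By \eqref{kalman}, $\eta^*A\neq0$. Choose $\bar x$ with $\eta\cdot A\bar x+\eta\cdot B(u_++u_-)/2=0$, and let $(\bar y,\bar z)$ be its coordinates. For some $r>0$, on the set $\{|y-\bar y|\le r,\ |z-\bar z|\le r\}$, every velocity $\dot Y\in[-r,r]$ is produced by a mixture of $\delta_{u_+}$ and $\delta_{u_-}$. The weights are affine in the state and the velocity. Take $h\le1/2$ and $V$ as in Lemma \ref{lem-cross}, and put $\phi_n(t)=|t-s|+1/n$ for $n\ge2$.

By truncating these weights and cutting them off, we obtain regular feedbacks that equal $\delta_{u_+}$ for $|t-s|>h$ and give
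\[
\dot Y_t=(Y_t-\bar y)\,\phi_n'(t)/\phi_n(t)\qquad\text{if }|t-s|\le h,\ |Z_t-\bar z|\le r,\ |Y_t-\bar y|\le r\phi_n(t).
\]
On the open event $O=\{|Y_{s-h}-\bar y|<rh,\ \sup_{|t-s|\le h}|Z_t-\bar z|<r\}$, the ratio $(Y_t-\bar y)/\phi_n(t)$ is then constant on $[s-h,s+h]$. Let $P$ be a subsequential limit of these laws. Almost surely on $O$, under $P$ and hence under $Q$,
\[
Y_t-\bar y=(Y_{s-h}-\bar y)|t-s|/h,\qquad|t-s|\le h .
\]
The events $E_\pm=\{Z_{s-h}\in V,\ 0<\pm(Y_{s-h}-\bar y)<rh\}$ have positive probability. If $P$ belonged to $\Rwp$, Lemma \ref{lem-cross} would give an event of positive probability on which $Y_s=Y'_s=\bar y$ but $Y_{s+h}>\bar y>Y'_{s+h}$. This contradicts (c).

\textbf{Step 5. $\Rfb$ is dense.} Let $\alpha^\circ$ be a step control with values in a finite set $\mathsf A$, and let $\delta\in(0,1)$. For $a\in\mathsf A$ and $|w|\le1/2$, put
\[
\pi(a,w)=(1-\delta)a+\delta\big((\tfrac12+w)\delta_{u_+}+(\tfrac12-w)\delta_{u_-}\big).
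\]
Choose disjoint dense sets $S_a\subset\mathbb Q$, $a\in\mathsf A$. For $p\in S_a$, let $w_p(x)$ be the value of $w$ for which $\pi(a,w)$ gives $\dot Y=p$ at $x$, truncated to $[-1/2,1/2]$. Its Lipschitz constant is at most $|A^*\eta|/(\delta\Lambda)$. Define
\[
F(t,x)=\pi(a,w_p(x))\qquad\text{if }t\notin\mathbb Q,\ p\in S_a\text{ and }\eta\cdot x-pt\in\mathbb Q,
\]
and $F=\delta_{u_+}$ elsewhere. This is unambiguous, because at most one rational $p$ qualifies when $t$ is irrational.

We build a control $\alpha$ on the stochastic basis of $\alpha^\circ$, using a refinement of its grid. At a grid time $t_0$ with $\alpha^\circ_{t_0}=a$, select measurably $p\in S_a$ with $|w_p(X_{t_0})|\le1/4$. Until the next grid time, proceed in three phases:
\begin{itemize}
\item use $u_+$ until $Y_t-pt\in n^{-1}\mathbb Z$;
\item then use $\pi(a,w_p(X_t))$ until $|w_p(X_t)|=1/2$;
\item then use $u_+$.
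\end{itemize}
In the second phase $Y_t-pt$ is a rational constant, so $\alpha_t=F(t,X_t)$ for a.e.\ $t$. In the other phases, $X$ agrees with a process run under $u_+$ from a stopping time. That process has transition densities, so for a.e.\ $t$ it avoids the null set $\{x:\eta\cdot x\in\mathbb Q+t\mathbb Q\}$. Again $\alpha_t=F(t,X_t)$. The law of $(X,\alpha)$ therefore lies in $\Rfb$.

The existence of densities also shows that, under $u_+$, the process $Y_t-pt$ is a.s.\ not constant on any interval starting at $t_0$. Hence the duration of the first phase tends to $0$ as $n\to\infty$. We choose $n$ successively for the grid intervals, so that the first phases have arbitrarily small expected total length. By tightness, the probability that a third phase ever occurs tends to $0$ with the mesh. Thus
\[
\E\int_0^T\|\alpha_t-\alpha^\circ_t\|_{\rm var}\dd t\le2\delta T+o(1).
\]
Lemma \ref{lem-std}(ii) gives the density of $\Rfb$. In particular $\inf_{\Rfb}\E_P\Psi=0$, which completes (ii).
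\end{proof}

\subsection{The condition on the brackets}

Transversality to the noise fields alone is not enough in Theorem \ref{thm-dense}. On $\R^3\times\R^3$, consider $X=(Z,Y)$ with
\begin{equation}\label{area}
\mathrm dZ_t=\mathrm dW_t,\qquad \mathrm dY_t=Z_t\times\mathrm dW_t+\alpha_t\dd t,\qquad U=\{|u|\le\veps\},\qquad\mu=\delta_0 .
\end{equation}
With $q=3$ and $\omega=\mathrm dy-z\times\mathrm dz$, all of (H1)--(H3) hold except $\omega[\sigma_i,\sigma_j]=0$.

\begin{prop}
For \eqref{area} with $\veps>0$ sufficiently small, $X$ is a Markov process under every law in the closure of $\Rreg$. Moreover, $\Rreg$ is not dense in $\Rall$.
\end{prop}

\begin{proof}
Use the group law $(z,y)(z',y')=(z+z',y+y'+z\times z')$ and the dilations $D_r(z,y)=(rz,r^2y)$. The gauge $N(z,y)=\max(|z|,|y|^{1/2})$ is subadditive, so $\dist(x,x')=N(x^{-1}x')$ is a left-invariant metric. Under any control, the solution started from $(t,x)$ satisfies
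\[
\dist(X_{t+r^2},\,x\,D_r\zeta)\le\sqrt\veps\,r ,
\]
where $\zeta$ has the law of $(W_1,\int_0^1W\times\mathrm dW)$. This law has finite moments, and it has a density by H\"ormander's theorem.

By continuity of translations in $L^1$, there is $\theta\in(0,1)$ with the following property. Whenever $\dist(x,x')=\theta r$, we can couple two solutions so that $xD_r\zeta=x'D_r\zeta'$ with probability at least $15/16$. For $\veps\le1$, the Cauchy-Schwarz inequality gives
\[
\E\Big(\frac{\dist(X_{t+r^2},X'_{t+r^2})}{\dist(x,x')}\Big)^\gamma\le\Big(\frac{2\sqrt\veps}\theta\Big)^\gamma+\frac14\Big[\E\Big(\frac{3+N(\zeta)+N(\zeta')}\theta\Big)^{2\gamma}\Big]^{1/2}.
\]
Choosing first $\gamma\in(0,1/2)$ and then $\veps$ small makes the right side at most $3/4$.

Fix a regular feedback, $t_1\le T$ and $f\in C_c^\infty(\R^6)$, and let $u(t,x)=\E_{t,x}f(X_{t_1})$. Let $S$ be the supremum over $t\le t_1$ of the $\gamma$-H\"older seminorm of $u(t,\cdot)$ for $\dist$. Then $S<\infty$. Indeed, $u$ is bounded, and $|x-x'|\le C(1+|z|)\dist(x,x')$ when $\dist(x,x')\le1$. The Euclidean Lipschitz constant of $u(t,\cdot)$ near $x$ is finite and decays at a Gaussian rate in $z$, because $Z$ is a Brownian motion and $f$ has compact support.

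Let $\dist(x,x')=\theta r$. If $t+r^2\le t_1$, the coupling gives $|u(t,x)-u(t,x')|\le\frac34S\,\dist(x,x')^\gamma$. Otherwise, comparing the solutions directly at $t_1$ gives the bound $C_f\dist(x,x')^\gamma$, with $C_f$ independent of the feedback. Hence $S\le C_f$. By the Arzel\`a-Ascoli theorem, the identity
\[
\E\big[g(X|_{[0,t]})f(X_{t_1})\big]=\E\big[g(X|_{[0,t]})u(t,X_t)\big],\qquad g\text{ bounded and continuous},
\]
passes to weak limits, with some continuous function in place of $u(t,\cdot)$. So every limit is Markov.

Finally, choose between constant controls $\pm u_0\ne0$ by an independent fair coin. For $0<t<T$, the coin can be read from the path before $t$ and also from the path after $t$. If $X$ were Markov, the coin would therefore be a function of $X_t$. But the two conditional laws of $X_t$ are those of $D_{\sqrt t}(\zeta\cdot(0,\pm u_0))$, which are not mutually singular when $\veps$ is small. This law in $\Rall$ is thus outside the closure of $\Rreg$.
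\end{proof}

\end{document}
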